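# Complexity of approximating the influence of players in linear simple games

Claude

*Autonomous unpublished manuscript*

**Abstract**

A simple game is linear if any two of its players can be compared by desirability. We examine whether the ability to compare players makes it possible to measure their power. Suppose that a linear game on $n$ players is given as an intersection of $m$ weighted voting games, together with a desirability ordering. Nothing is assumed about how the weights relate to the ordering. We present a randomized algorithm which approximates the Chow parameters with relative error $\varepsilon$, and the normalized Banzhaf indices with total additive error $\varepsilon$. Its running time is $n^{O(\log(mn/\varepsilon))}$ times a polynomial in the input length, whereas the general schemes for multidimensional knapsack are exponential in $m$. The algorithm rests on a structure theorem relating linearity to dimension.

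Both parts of the input are needed. If the ordering is withheld, there is no quasi-polynomial algorithm unless NP has randomized quasi-polynomial algorithms. If the ordering is known but the game is given by an oracle, the number of queries necessary and sufficient for polynomially small error is $\exp(n^{1/3+o(1)})$.

## 1 Introduction

### 1.1 Overview

Aziz [1] studies two ways of assessing influence in simple games: ordering the players by desirability, and computing power indices and Chow parameters. Both are shown to be hard for multiple weighted voting games (MWVGs). The paper also observes that a MWVG can be linear although its components rank the players differently, and it finds no evident connection between linearity and dimension. We ask how the two ways are related. *Once the players can be compared, can their power be computed?*

Exact computation is #P-hard even for one weighted voting game (see [1]), so the question is about approximation. Sampling coalitions uniformly estimates the probability that a player is critical up to an additive error [3]. This does not give the normalized Banzhaf index, because all these probabilities may be exponentially small. Relative estimates of the number of winning coalitions are needed.

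Such estimates come from the approximate counting of knapsack solutions. Morris and Sinclair [16], Dyer [5], and Gopalan, Klivans and Meka [8] give approximation schemes for any fixed number $m$ of components, and the case $m=1$ now takes almost linear time [4]. These are the closest earlier results. Their running times are at least exponential in $m$. For arbitrary MWVGs there is no polynomial scheme unless NP = RP [6], since the vertex covers of a graph are the winning coalitions of a MWVG.

We prove three results for linear games, with the approximation task specified in Section 2.

1. For a linear MWVG **given with a desirability ordering**, power can be approximated in randomized quasi-polynomial time, however many components there are (Theorem 4.5).
2. For a linear MWVG **given without an ordering**, this is impossible unless NP has randomized quasi-polynomial algorithms (Theorem 5.1).
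3. For a linear game **given by an oracle and an ordering**, $\exp(O(n^{1/3}\log n))/\varepsilon^2$ queries suffice, and $\exp(\Omega((n/\log n)^{1/3}))$ are necessary (Theorems 6.1 and 6.2).

The difficulty in the first result is that linearity need not be visible in the weights. It does not even make the natural random walk on winning coalitions mix rapidly (Example 4.4). We show that it does force a convex structure, which appears after changing $O(\log(mn/\varepsilon))$ players in a typical winning coalition (Theorem 3.2).

### 1.2 Outline

Section 2 contains definitions and standard reductions. The structure theorem is proved in Section 3 and turned into an algorithm in Section 4. Section 5 treats games without a known ordering, and Section 6 treats games given by an oracle. The last section has a summary and an open problem.

## 2 Background

### 2.1 Definitions

**Definitions 2.1.** A *simple game* on $N=\{1,\dots,n\}$ is a monotone function $v:2^N\to\{0,1\}$ with $v(\emptyset)=0$ and $v(N)=1$. Its set of winning coalitions is $W$, and $W_i$ consists of those containing $i$. The *Chow parameters* are $(|W_1|,\dots,|W_n|;|W|)$. The *Banzhaf value* of $i$ is $\eta_i=2|W_i|-|W|$, and the *Banzhaf index* is $\beta_i=\eta_i/\sum_j\eta_j$.

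A *MWVG* is given by $m$ components $[q;a_1,\dots,a_n]$ with non-negative integer weights written in binary. A coalition wins if its weight reaches the quota in every component. The least possible $m$ is the *dimension* of the game.

We identify coalitions with vectors in $\{0,1\}^n$ and write $a(x)=a\cdot x$. It is convenient to work with the *non-blocking* coalitions,
$$\mathcal F=\{x\subseteq N: N\setminus x\in W\}.$$
Thus $|W|=|\mathcal F|$, and $|W_i|$ counts the members of $\mathcal F$ which avoid $i$. For a MWVG, $\mathcal F$ is defined by $m$ inequalities $a\cdot x\le b$, where $b=a(N)-q$. We call them *rows*.

**Name**: APPROX-POWER

**Instance**: A simple game and $\varepsilon\in(0,1/2)$.

**Task**: With probability at least $3/4$, output all Chow parameters with relative error at most $\varepsilon$, and a vector $\hat\beta$ with $\sum_i|\hat\beta_i-\beta_i|\le\varepsilon$.

Relative error for each $\beta_i$ would identify dummies, which is NP-hard already for $m=1$ (see [1]). Throughout, success probabilities of numerical estimates are amplified by taking medians.

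**Lemma 2.2.** *Let $\Lambda$ be the number of losing coalitions, and $\Lambda_i$ the number of those avoiding $i$.*

1. *Estimates of $|W|$, $\Lambda$ and all $|W_i|$, $\Lambda_i$ with relative error $\delta=\varepsilon/(12n)$ solve APPROX-POWER.*
2. *There is a constant $c_0>0$ such that $|W|$ can be estimated within a factor $2$ from the Banzhaf indices, with total error $c_0/n^2$, of at most $n$ games. These games arise from $v$ by fixing some votes to 'yes' and adding a vetoer.*

*Proof.* 1. We have $\eta_i=2|W_i|-|W|=2\Lambda_i-\Lambda$. The edge-isoperimetric inequality for the cube gives $\sum_i\eta_i\ge\mu:=\min(|W|,\Lambda)$. Use the formula belonging to whichever of $|W|,\Lambda$ has the smaller estimate. That quantity is at most $2\mu$, so each $\eta_i$ is estimated with error at most $6\delta\mu$. Replace negative estimates by zero and normalize. The total error is at most $12n\delta$.

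2. Add a vetoer $0$. In the new game $\eta_0=|W|$, and the other Banzhaf values are unchanged. Hence $\beta_0\ge 1/(n+1)$, $\beta_1\le\beta_0$, and
$$|W_1|/|W|=(1+\beta_1/\beta_0)/2.$$
We obtain this ratio with relative error $O(c_0/n)$. Now fix the vote of player $1$ to 'yes', which leaves $|W_1|$ winning coalitions. Repeat until all remaining coalitions win, and multiply the ratios. □

### 2.2 Desirability relation and regular families

**Definitions 2.3.** We write $i\succeq_D j$ if $v(S\cup\{i\})\ge v(S\cup\{j\})$ for all $S\subseteq N\setminus\{i,j\}$. A game is *linear* if its players can be numbered so that $1\succeq_D\dots\succeq_D n$. Such a numbering is a *desirability ordering*. It does not have to indicate which players are equally desirable.

For $u\in\mathbb R^n$, put $u[t]=u_1+\dots+u_t$. We write $u\preceq u'$ if $u[t]\le u'[t]$ for all $t$. A non-empty family of coalitions is *regular* if, along with $y$, it contains every coalition $x\preceq y$.

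The next fact is standard.

**Lemma 2.4.** *The numbering $1,\dots,n$ is a desirability ordering if and only if $\mathcal F$ is regular. In that case the losing coalitions also form a regular family.*

*Proof.* Both families are closed under deleting members. For either family, the ordering condition says exactly that it is closed under replacing a member by a later non-member. The coalitions obtainable from $y$ by these two operations are the coalitions $x\preceq y$. □

The operations in Lemma 2.2(2) preserve linearity and a known ordering, with the vetoer placed first. They add at most one component to a MWVG.

Let $\pi(x)$ be $x$ with its first member deleted, and let $\pi(\emptyset)=\emptyset$. Then
$$\pi^h(x)[t]=\max(x[t]-h,0),$$
and a coalition has at most $(n+1)^h$ preimages under $\pi^h$. Restoring feasibility by deleting a few heavy items is a familiar device in knapsack counting [5, 16].

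## 3 Structure of linear multiple weighted voting games

**Definition 3.1.** A non-empty family $\mathcal G$ is *prefix-convex* if it contains every coalition $z$ such that $z\preceq(1-\lambda)x+\lambda y$ for some $x,y\in\mathcal G$ and $\lambda\in[0,1]$.

**Theorem 3.2.** *Let $\mathcal F$ be a regular family defined by $m$ rows with non-negative coefficients, and let $\varepsilon\in(0,1/2)$. There are an integer $h=O(\log(mn/\varepsilon))$ and at most $n+1$ prefix-convex families $\mathcal G_\ell$ such that:*

1. *every $\mathcal G_\ell$ is contained in $\mathcal F$;*
2. *$\pi^h(x)\in\bigcup_\ell\mathcal G_\ell$ for all but at most $\varepsilon|\mathcal F|$ members $x$ of $\mathcal F$;*
3. *given the rows, membership in each $\mathcal G_\ell$ can be decided in polynomial time.*

The exceptional set is small relative to $\mathcal F$, even if $\mathcal F$ is an exponentially small part of the cube.

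We first need a rounding lemma. It uses the digit-by-digit rounding of discrepancy theory [15]. The point is that the rounding error is compared with *half* of the largest error possible among nearby vectors. Vectors indexed by a subset of $N$ are extended by zeros.

**Lemma 3.3.** *Let $T\subseteq N$ and $u\in[0,1]^T$. Define*
$$Q(u)=\{u'\in[0,1]^T:\ |u'[t]-u[t]|\le1\text{ for all }t\},\qquad M(g)=\max_{u'\in Q(u)}g\cdot(u'-u).$$
*Given fewer than $e^s$ non-negative vectors $g$, there is a coalition $z\in Q(u)$ such that, for each of them,*
$$g\cdot(z-u)\le \tfrac12M(g)+12s\|g\|_\infty .$$

*Proof.* Suppose first that the coordinates of $u$ are multiples of $2^{-J}$. We construct $u^J=u,u^{J-1},\dots,u^0=z$, where the coordinates of $u^j$ are multiples of $2^{-j}$.

Given $u^j$, list in order the positions holding an odd multiple of $2^{-j}$, and pair them consecutively. In each pair, add $2^{-j}$ to one coordinate and subtract it from the other. If the last position is unpaired, round it down. Coordinates stay in $[0,1]$, and each prefix sum changes by at most $2^{-j}$. So every vector obtained lies in $Q(u)$, whichever signs are chosen. This also holds just before the unpaired position is rounded.

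Fix $g$, and put $\tau=\|g\|_\infty$ and $G_j=M(g)-g\cdot(u^j-u)\ge0$. A pair $p=\{i,i'\}$ changes the inner product with $g$ by $\pm\delta_p$, where $\delta_p=2^{-j}|g_i-g_{i'}|\le2^{-j}\tau$. Making all these changes positive gives a vector in $Q(u)$. Therefore $\sum_p\delta_p\le G_j$, and so $\sum_p\delta_p^2\le2^{-j}\tau G_j$.

Choose the signs independently at random. By Hoeffding's inequality, the total change exceeds $\sqrt{2s\tau2^{-j}G_j}$ with probability at most $e^{-s}$. Some choice therefore respects this bound for all the given vectors. Rounding down cannot increase the inner product, so
$$G_{j-1}\ge G_j-\sqrt{2s\tau2^{-j}G_j},\qquad\text{and hence}\qquad \sqrt{G_{j-1}}\ge\sqrt{G_j}-\sqrt{2s\tau2^{-j}}.$$
Summing over $j$ gives $\sqrt{M(g)}\le\sqrt{G_0}+\sqrt{12s\tau}$. Thus $M(g)\le2G_0+24s\tau$, which is the claimed inequality.

For general $u$, take dyadic vectors converging to $u$ and pass to a subsequence on which $z$ is constant. Limits of points of the corresponding sets $Q$ lie in $Q(u)$. So the upper limit of the corresponding maxima is at most $M(g)$, and the conclusion holds for $u$. □

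We now define the families. Put
$$s=\lceil\ln(2m)\rceil+1,\qquad k=192s,\qquad c=k+4,\qquad L=8c+k.$$
For $L\le\ell\le n$, let $R=\{\ell-L+1,\dots,\ell\}$ and $T=\{\ell+1,\dots,n\}$. Let $R_0$ consist of the first $8c$ players of $R$.

For a row $a\cdot x\le b$, let $E_a$ consist of $\min(k,|T|)$ players of $T$ with the largest weights in that row. Let $a'$ be the restriction of $a$ to $T\setminus E_a$. Define
$$P_\ell=\{u\in[0,\tfrac34]^T:\ a(R_0)+a(E_a)+a'\cdot u\le b\ \text{ for every row}\},$$
$$\mathcal G_\ell=\{y\in\{0,1\}^n:\ y\preceq u\text{ for some }u\in P_\ell\}.$$
Discard the empty families and add $\mathcal G_0=\{\emptyset\}$. Since $P_\ell$ is convex, $\mathcal G_\ell$ is prefix-convex. Membership is decided by linear programming, which proves part 3. The next two lemmas prove parts 1 and 2.

**Lemma 3.4.** *For $L\le\ell\le n$, we have $\mathcal G_\ell\subseteq\mathcal F$.*

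*Proof.* Split $R_0$ into $4c$ pairs, and form $R_1$ by choosing one player from each pair at random. In a given row, each chosen player is no heavier than its partner with probability at least $1/2$. The probability that this happens in fewer than $c$ pairs is at most $e^{-c/2}<1/m$. We can therefore fix $R_1$ so that every row has a set $D_a\subseteq R_1$ with
$$|D_a|=c,\qquad a(D_a)\le a(R_0\setminus R_1).$$

We prove the following for every $u\in P_\ell$, by induction on its number of non-zero coordinates:

$(*)$ if $y\subseteq T$ and $y[t]\le\max(u[t]-1,0)$ for all $t$, then $R_1\cup y\in\mathcal F$.

If $u=0$, then $y=\emptyset$, and $a(R_1)\le a(R_0)\le b$ for every row. Otherwise, obtain $u^-$ from $u$ by setting one non-zero coordinate to zero. Then $u^-\in P_\ell$, the statement $(*)$ holds for $u^-$, and $u^-[t]\ge u[t]-1$. We use the notation $Q(u)$ and $M$ of Lemma 3.3.

*Step 1: regularity forces slack in every row.* Fix a row. Let $z'\subseteq T$ satisfy $z'[t]\le u[t]+2$ for all $t$, and put $S=E_a\cup z'$. Since $c=k+4$,
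$$\pi^c(S)[t]\le\max(u[t]-2,0)\le\max(u^-[t]-1,0).$$
By induction, $R_1\cup\pi^c(S)\in\mathcal F$. The $c$ players of $D_a$ precede $T$, so
$$(R_1\setminus D_a)\cup S\preceq R_1\cup\pi^c(S).$$
By regularity, the coalition on the left belongs to $\mathcal F$. Hence
$$a(R_1)-a(D_a)+a(E_a)+a'\cdot z'\le b.$$

Every $u'\in Q(u)$ is an average of such coalitions $z'$: take $z'[t]=\lfloor u'[t]+\omega\rfloor$ with $\omega$ uniform in $[0,1)$. Consequently
$$a(R_1)-a(D_a)+a(E_a)+a'\cdot u+M(a')\le b.$$
On the other hand, $u\in P_\ell$ and the choice of $D_a$ give
$$a(R_1)+a(D_a)+a(E_a)+a'\cdot u\le b.$$
The average of the last two inequalities is
$$a(R_1)+a(E_a)+a'\cdot u+\tfrac12M(a')\le b.\tag{1}$$

*Step 2: the slack covers the rounding error.* Apply Lemma 3.3 to the $2m$ vectors $a'$ and $1_{E_a}$, obtaining one coalition $z$ for all rows.

If $a'\ne0$, then $|E_a|=k$. Since $M(1_{E_a})\le k-u(E_a)$ and $u(E_a)\le3k/4$,
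$$|E_a\setminus z|\ge\tfrac12\bigl(k-u(E_a)\bigr)-12s\ge k/8-12s=12s.$$
Every player of $E_a$ has weight at least $\|a'\|_\infty$. Therefore $a(E_a\setminus z)\ge12s\|a'\|_\infty$, and this also holds when $a'=0$. By Lemma 3.3 and (1),
$$\begin{aligned}a(R_1\cup z)&=a(R_1)+a(E_a)-a(E_a\setminus z)+a'\cdot z\\&\le a(R_1)+a(E_a)+a'\cdot u+\tfrac12M(a')\le b.\end{aligned}$$
Thus $R_1\cup z\in\mathcal F$. As $z[t]\ge\max(u[t]-1,0)$, regularity gives $(*)$.

Finally, suppose that $y\preceq u\in P_\ell$. Then $y\subseteq T$, and $(*)$ gives $R_1\cup\pi(y)\in\mathcal F$. Since $y\preceq R_1\cup\pi(y)$, we have $y\in\mathcal F$. □

**Lemma 3.5.** *Let $d=\lceil8\ln(n/\varepsilon)\rceil$ and $h=L+d$. For all but at most $\varepsilon|\mathcal F|$ members $x$ of $\mathcal F$, the coalition $\pi^h(x)$ belongs to some $\mathcal G_\ell$.*

*Proof.* Call $x$ *crowded* if $|x\cap(i-d,i]|>3d/4$ for some $i\in N$. By Hoeffding's inequality, the crowded coalitions form at most a fraction $ne^{-d/8}\le\varepsilon$ of the cube. They are closed under supersets, and $\mathcal F$ is closed under subsets. Such families are negatively correlated by the Harris–Kleitman inequality [11, 14]. So at most $\varepsilon|\mathcal F|$ members of $\mathcal F$ are crowded.

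Let $x\in\mathcal F$ not be crowded. If $|x|<L$, then $\pi^h(x)\in\mathcal G_0$. Otherwise let $\ell$ be the $L$-th member of $x$. For $0\le j<d$, put
$$x^j=\{i+j:\ i\in\pi^L(x),\ i+j\le n\}\subseteq T.$$
Since $|E_a|\le k=|R\setminus R_0|$, for every row we have
$$R_0\cup E_a\cup x^j\ \preceq\ R\cup x^j\ \preceq\ x.$$
Regularity gives $a(R_0)+a(E_a)+a'\cdot x^j\le b$.

Let $u$ be the average of $x^0,\dots,x^{d-1}$. Its coordinates are at most $3/4$ because $x$ is not crowded, so $u\in P_\ell$. Moreover $u[t]\ge\max(\pi^L(x)[t]-d,0)$, which says that $\pi^h(x)\preceq u$. □

This completes the proof of Theorem 3.2.

## 4 Power indices and Chow parameters

To use Theorem 3.2, we need to sample from a prefix-convex family. We do so with the sequential monotone (Knothe) coupling. Gozlan, Roberto, Samson and Tetali [9] and Slomka [18] use monotone couplings to prove discrete Brunn–Minkowski inequalities; see also [10]. Lemma 4.1 is a variant of their inequalities, and we include a proof.

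A *splitting rule* maps two coalitions $x,y$ to a coalition $z$ such that $z_t\in\{x_t,y_t\}$, and $z_t$ depends only on the first $t$ coordinates of $x$ and $y$. We write $z'=x+y-z$.

**Lemma 4.1.** *For non-empty families $A,B$ there is a random pair $(x,y)\in A\times B$ such that, for every splitting rule and all families $C,C'$,*
$$\Pr[z\in C,\ z'\in C']^2\le\frac{|C||C'|}{|A||B|}.$$

*Proof.* Generate uniform members $x\in A$ and $y\in B$ one coordinate at a time. Let $p$ be the probability of $x_t=1$ given the earlier coordinates of $x$, and let $q$ be the corresponding probability for $y$. Draw a fresh uniform $\omega\in[0,1)$. Set $x_t=1$ exactly if $\omega<p$, and $y_t=1$ exactly if $\omega<q$.

Given the joint history, at most one of the outcomes $(1,0)$ and $(0,1)$ is possible. So, given that history, either $(z_t,z'_t)=(x_t,y_t)$ surely, or $(z_t,z'_t)=(y_t,x_t)$ surely.

Let $\gamma_t$ and $\gamma'_t$ be the conditional laws of $z_t$ and $z'_t$ given the joint history. Put $\Gamma=\prod_t\gamma_t(z_t)$ and $\Gamma'=\prod_t\gamma'_t(z'_t)$. The previous paragraph and the chain rule give $\Gamma\Gamma'=1/(|A||B|)$.

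For a fixed coalition $\zeta$, each factor $1_{z_t=\zeta_t}/\gamma_t(z_t)$ has conditional expectation at most $1$. Hence $\mathbb E[1_{z=\zeta}/\Gamma]\le1$, and so $\mathbb E[1_{z\in C}/\Gamma]\le|C|$. The same holds for $z'$. By Cauchy–Schwarz,
$$\sqrt{|A||B|}\,\Pr[z\in C,\ z'\in C']=\mathbb E\Bigl[\frac{1_{z\in C}\,1_{z'\in C'}}{\sqrt{\Gamma\Gamma'}}\Bigr]\le\sqrt{|C||C'|}.\qquad\square$$

**Proposition 4.2.** *If a prefix-convex family $\mathcal G$ is partitioned into non-empty parts $A$ and $B$, then the number $e(A,B)$ of cube edges between them is at least*
$$\frac{|A||B|}{2(n+1)^7|\mathcal G|}.$$

*Proof.* Take $(x,y)$ from Lemma 4.1. For $0\le j\le n$, put $u^j=(1-j/n)x+(j/n)y$, and define $z^j$ by $z^j[t]=\lfloor u^j[t]\rfloor$. Each $z^j$ is given by a splitting rule, with $z^0=x$ and $z^n=y$.

For $0\le j<n$ and $0\le i\le n$, let $z^{j,i}$ agree with $z^{j+1}$ on the first $i$ coordinates and with $z^j$ on the others. These are at most $(n+1)^2$ splitting rules. In lexicographic order they lead from $x$ to $y$, changing at most one coordinate at a time.

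Since $|z^{j+1}[t]-z^j[t]|\le1$, the coalition $z=z^{j,i}$ satisfies $-2<z[t]-u^j[t]\le1$ for all $t$. It follows that $\pi(z)\preceq u^j$ and $\pi^2(z')\preceq u^{n-j}$. So $\pi(z)$ and $\pi^2(z')$ belong to $\mathcal G$.

The map $\pi$ sends adjacent coalitions to equal or adjacent coalitions. Thus $x$, followed by the coalitions $\pi(z^{j,i})$ and then $y$, is a walk in $\mathcal G$ from $A$ to $B$. Some $\pi(z^{j,i})$ therefore lies in the set $\partial$ of endpoints of edges between $A$ and $B$. For one of the rules, this happens with probability at least $(n+1)^{-2}$. Lemma 4.1 with $C=\pi^{-1}(\partial)$ and $C'=\pi^{-2}(\mathcal G)$ gives
$$(n+1)^{-4}\le\frac{2e(A,B)(n+1)\cdot(n+1)^2|\mathcal G|}{|A||B|}.\qquad\square$$

**Corollary 4.3.** *Given a membership test for a prefix-convex family $\mathcal G$, one can sample from $\mathcal G$ within total variation distance $\delta$ of uniform in $\mathrm{poly}(n,\log(1/\delta))$ steps. One can estimate $|\mathcal G|$ with relative error $\varepsilon$, with probability at least $3/4$, in $\mathrm{poly}(n,1/\varepsilon)$ steps.*

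*Proof.* Start at $\emptyset$. At each step, with probability $1/2$, choose a coordinate uniformly and flip it if the result is in $\mathcal G$. By Proposition 4.2, this lazy symmetric chain has conductance $\Phi\ge1/(8(n+1)^8)$. Such a chain is within distance $\delta$ of uniform after $O(\Phi^{-2}\log(|\mathcal G|/\delta))$ steps [17].

Counting follows by the usual product method [12]. The members of $\mathcal G$ contained in $\{1,\dots,j\}$ form a prefix-convex family on $j$ players. The fraction of them avoiding $j$ is at least $1/2$, so it can be estimated by sampling. The product of these $n$ fractions is $1/|\mathcal G|$. □

If all components of a MWVG have non-increasing weights, then $\mathcal F$ is itself prefix-convex, by summation by parts. Linear MWVGs in general behave differently.

**Example 4.4.** Let $n$ be a large multiple of $10$, and let $G$ be the last $n/2$ players. The rows $|x|+nx_i\le n/5+n$, for $i\notin G$, define the regular family
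$$\mathcal F=\{x:|x|\le n/5\}\cup2^G.$$
The set $2^G$ is less than half of $\mathcal F$. Only an exponentially small fraction of its members have a neighbour in $\mathcal F\setminus2^G$. So the walk on $\mathcal F$ needs exponential time to mix.

Theorem 3.2 lets us avoid running the walk on $\mathcal F$.

**Theorem 4.5.** *For a linear MWVG with $m$ components, given with a desirability ordering, APPROX-POWER can be solved in time $n^{O(\log(mn/\varepsilon))}$ times a polynomial in the input length.*

*Proof.* We estimate the quantities in Lemma 2.2(1) with relative error $O(\delta)$, where $\delta$ is a sufficiently small constant multiple of $\varepsilon/n$.

Apply Theorem 3.2 with error $\delta$. Let $\mathcal F^*$ consist of those $x\in\mathcal F$ with $\pi^h(x)\in\bigcup_\ell\mathcal G_\ell$. Then $(1-\delta)|\mathcal F|\le|\mathcal F^*|\le|\mathcal F|$.

Let $f(y)$ be the number of $x\in\mathcal F$ with $\pi^h(x)=y$. It is at most $(n+1)^h$ and can be computed by listing the preimages. Let $\kappa(y)$ be the number of families $\mathcal G_\ell$ containing $y$. Then
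$$|\mathcal F^*|=\sum_\ell|\mathcal G_\ell|\cdot\mathbb E_{y\in\mathcal G_\ell}\Bigl[\frac{f(y)}{\kappa(y)}\Bigr].$$

By Corollary 4.3, we can estimate each $|\mathcal G_\ell|$ with relative error $\delta$. We can estimate each expectation with additive error $\delta/(n+1)$ from $(n+1)^{2h}\,\mathrm{poly}(n/\delta)$ samples. Since $\mathcal G_\ell\subseteq\mathcal F$, the total error is $O(\delta)|\mathcal F|$. This estimates $|W|$ in the stated time.

The members of $\mathcal F$ avoiding $i$ form a regular family on the other players, again defined by $m$ rows. The same algorithm therefore estimates $|W_i|$.

The losing coalitions are a union of $m$ sets $\{x:a\cdot x\le q-1\}$. Each is prefix-convex after sorting its own weights, so it can be sampled and approximately counted in polynomial time. The union estimator of Karp, Luby and Madras [13], which is the formula above with $f=1$, then estimates $\Lambda$ in polynomial time. The same applies to $\Lambda_i$. □

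## 5 Complexity without a desirability ordering

The promise of linearity alone does not suffice. The reduction below encodes a satisfying assignment in the set of least desirable players. It uses multilinear extensions and decoding along lines, as in probabilistic proof checking [2].

**Theorem 5.1.** *Suppose that a randomized quasi-polynomial algorithm, given a linear MWVG without a desirability ordering, estimates $|W|$ within a factor $2$, or estimates the Banzhaf indices with total error $c_0/n^2$. Then every problem in NP has a bounded-error randomized quasi-polynomial algorithm.*

*Proof.* By Lemma 2.2(2), it suffices to treat $|W|$. By the theorem of Valiant and Vazirani [19], it suffices to distinguish unsatisfiable 3-CNF formulas from those with exactly one satisfying assignment.

By padding, assume that the formula has $2^k$ variables with $k$ large, and that each occurs in some clause. Choose a prime $p\in[k^3,2k^3]$, and identify the variables with $\{0,1\}^k\subseteq\mathbb F_p^k$. Every assignment extends uniquely to a multilinear polynomial on $\mathbb F_p^k$.

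The players are the pairs $(\xi,e)\in\mathbb F_p^k\times\mathbb F_p$, so $n=p^{k+1}$. Put $M=2kp^{k-1}$.

Call a set $Q$ of at most $3(k+1)$ players *consistent* if the following holds for every clause: some multilinear polynomial has a graph containing $Q$, and takes Boolean values at the variables of the clause which satisfy it. This can be tested by solving at most eight linear systems per clause. The other sets of at most $3(k+1)$ players are *inconsistent*.

For each inconsistent $Q$, introduce a component with quota $n-M$, weight $n+1$ on $Q$, and weight $1$ elsewhere. Its row is
$$|x|+n|x\cap Q|\le M+n|Q|.$$
Thus $x\in\mathcal F$ exactly if $|x|\le M$ or $x$ contains no inconsistent set. The construction takes time $2^{O(k^2\log k)}$.

Suppose that $|x|>M$ and $x$ contains no inconsistent set. Then $x$ is the graph of a partial function. Fewer than $2p^{k-1}$ lines pass through any point $\xi$, so one of them contains $k+1$ points of the domain. Let $Q_\xi\subseteq x$ be the corresponding players. A multilinear polynomial has degree at most $k$ on a line. Hence all multilinear polynomials whose graphs contain $Q_\xi$ take the same value at $\xi$. Call it $g(\xi)$.

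The union of any three sets $Q_\xi$ is consistent. Taking three points on an axis-parallel line shows that $g$ is affine in each variable, and therefore multilinear. Taking the variables of a clause shows that $g$ is Boolean there and satisfies the clause. Finally, for $(\xi,e)\in x$, the consistency of $Q_\xi\cup\{(\xi,e)\}$ gives $e=g(\xi)$.

So $x$ is contained in the graph $G$ of the multilinear extension of a satisfying assignment. Conversely, such a graph contains no inconsistent set. We conclude that
$$\mathcal F=\begin{cases}\{x:|x|\le M\}&\text{if the formula is unsatisfiable,}\\ \{x:|x|\le M\}\cup2^G&\text{if it has exactly one satisfying assignment.}\end{cases}$$
The first family is regular under any numbering, and the second is regular when $G$ is numbered last. In both cases the game is linear.

In the first case $|W|\le(n+1)^M\le2^{p^k/2}$ for large $k$. In the second, $|W|\ge2^{p^k}$. An estimate within a factor $2$ distinguishes them. □

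## 6 Linear games given by an oracle

We now keep the ordering and give up the representation: the algorithm can only ask whether a coalition wins. The upper bound applies to every representation in which $v$ can be evaluated efficiently. The exponent $1/3$ comes from the same scaling as for a random path constrained by a parabola [7], although no result of [7] is used.

**Theorem 6.1.** *For a linear game given by an oracle and a desirability ordering, APPROX-POWER can be solved with $\exp(O(n^{1/3}\log n))/\varepsilon^2$ queries, in time polynomial in this bound.*

*Proof.* Every quantity in Lemma 2.2(1) is the size of a regular family. So it suffices to estimate $|\mathcal F|$ for a regular family $\mathcal F$.

Put $h=\lceil n^{1/3}\rceil$ and $K=2h+1$. A *pattern* is a partition of $N$ into at most $K$ intervals, with a feasible number of members prescribed for each. Its *class* consists of the coalitions having these numbers. There are at most $(n+1)^{2K}$ patterns. We claim that every $x\in\mathcal F$ belongs to a class $\mathcal C$ with
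$$|\mathcal C|\le(n+1)^{K+h}|\mathcal F|.\tag{2}$$

Let $\varphi$ be the greatest convex function on $[0,n]$ with $\varphi(t)\le x[t]$ at all integers. It is piecewise linear with slopes in $[0,1]$. It agrees with $x[t]$ at its vertices, among which we include $0$ and $n$. For vertices $t<t'$, let $\rho(t,t')$ be $t'-t$ times the difference between the largest and smallest slopes on $[t,t']$. On this interval the chord exceeds $\varphi$ by at most $\rho(t,t')$.

Start with $t_0=0$. Until $n$ is reached, let $t_{j+1}$ be the last vertex with $\rho(t_j,t_{j+1})\le h$. Adjacent vertices have $\rho=0$, so the sequence advances. By its choice, $\rho(t_j,t_{j+2})>h$. The intervals $[t_0,t_2],[t_2,t_4],\dots$ have total length at most $n$ and total slope difference at most $1$. By Cauchy–Schwarz, there are at most $\sqrt{n/h}\le h$ of them. So the points $t_j$ divide $N$ into at most $K$ intervals.

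Let $\mathcal C$ be the class of $x$ for this partition, and let $\psi$ be the function formed by the chords. Then $\psi(t)\le x[t]+h$.

Given $y\in\mathcal C$, rotate it cyclically within each interval, starting just after a point where $y[t]-\psi(t)$ is largest. The prefix sums of the result lie on or below $\psi$. Hence at least $n^{-K}|\mathcal C|$ members $y$ of $\mathcal C$ have prefix sums on or below $\psi$. Each of them satisfies $\pi^h(y)\preceq x$, so $\pi^h(y)\in\mathcal F$. This proves (2).

Now choose a pattern uniformly, and then a uniform member $x$ of its class. The probability $\mu(x)$ of obtaining $x$ can be computed by listing the patterns. The estimator $1_{x\in\mathcal F}/\mu(x)$ has mean $|\mathcal F|$, and by (2) it is at most $(n+1)^{3K+h}|\mathcal F|$. By Chebyshev's inequality, averaging $O((n+1)^{3K+h}/\delta^2)$ samples gives relative error $\delta$ with probability at least $3/4$. □

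**Theorem 6.2.** *For linear games given by an oracle and a desirability ordering, a randomized algorithm needs $\exp(\Omega((n/\log n)^{1/3}))$ queries in the worst case to estimate $|W|$ within a factor $2$ with probability $3/4$. The same holds for estimating the Banzhaf indices with total error $c_0/n^2$.*

*Proof.* By Lemma 2.2(2), it suffices to treat $|W|$. Let $K$ be a large multiple of $4$, and put
$$\Delta=\lceil100K\ln K\rceil,\qquad B=48K\Delta,\qquad n=KB.$$
Then $K=\Theta((n/\log n)^{1/3})$. Other values of $n$ are handled by adding dummies.

Divide the players into $K$ consecutive blocks of size $B$. Let $p_j=\frac14+\frac{j-1}{4K}$ for $1\le j\le K+1$, and let $c_j=B(p_1+\dots+p_j)$. For $H\subseteq\{1,\dots,K\}$, define the regular family
$$\mathcal D_H=\{x:\ x[jB]\le c_j+\Delta\,1_{j\in H}\ \text{ for }1\le j\le K\}.$$
Let $\mathcal F_0$ be the union of the $\mathcal D_H$ with $|H|=K/4$. For $|H|=K/2$, let $\mathcal F_H=\mathcal F_0\cup\mathcal D_H$. These are the non-blocking families of linear games with the same desirability ordering.

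We first compare their sizes. Let $\mathrm{Ent}$ be the binary entropy function with natural logarithms. Put
$$E=B\sum_{j=1}^K\mathrm{Ent}(p_j),\qquad \gamma_j=\mathrm{Ent}'(p_j)-\mathrm{Ent}'(p_{j+1}).$$
Since $\mathrm{Ent}''(p)=-1/(p(1-p))$, we have $1/K\le\gamma_j\le4/(3K)$. Also $\mathrm{Ent}'(p_{K+1})=0$.

Include each player of block $j$ independently with probability $p_j$. By summation by parts, a coalition $x$ then has probability
$$\exp\Bigl(-E-\sum_j\gamma_j(x[jB]-c_j)\Bigr).$$
Hence $|\mathcal D_H|\le\exp(E+\Delta\gamma(H))$, and so
$$|\mathcal F_0|\le2^K e^{E+\Delta/3}.$$

For $|H|=K/2$, count the coalitions which meet all constraints of $\mathcal D_H$ with equality. Their numbers of members in the blocks differ from $Bp_j$ by at most $\Delta$. Use $\binom Br\ge e^{B\,\mathrm{Ent}(r/B)}/(B+1)$ and Taylor's theorem, with $\mathrm{Ent}''\ge-8$ on $[1/5,4/5]$. This gives
$$|\mathcal F_H|\ge(B+1)^{-K}e^{E+\Delta\gamma(H)-4K\Delta^2/B}\ge(B+1)^{-K}e^{E+5\Delta/12}.$$
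For large $K$ we have $2B+2\le K^3$, and therefore $|\mathcal F_H|/|\mathcal F_0|\ge K^{5K}$. The algorithm must distinguish $\mathcal F_0$ from every $\mathcal F_H$.

Choose $H$ uniformly among the sets of size $K/2$. If a query $x$ lies in $\mathcal F_H\setminus\mathcal F_0$, then $\{j:x[jB]>c_j\}$ has more than $K/4$ elements and is contained in $H$. For a fixed $x$, this has probability at most $2^{-K/4}$. So an algorithm making $q$ queries behaves identically on $\mathcal F_0$ and $\mathcal F_H$, except with probability at most $q2^{-K/4}$. It follows that $q\ge2^{K/4-1}$. □

## 7 Conclusion

The results are collected in Table 1. For linear MWVGs, the only obstacle to approximating power in quasi-polynomial time is finding out how the players compare. The components are needed as well: with the ordering and an oracle alone, the cost is subexponential but not quasi-polynomial.

Table 1: Complexity of APPROX-POWER, with $\varepsilon=c_0/n^2$

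| Game and representation | Ordering given | Complexity |
|---|---|---|
| MWVG, fixed $m$ | not needed | polynomial [5, 16] |
| Arbitrary MWVG | not applicable | not polynomial unless NP = RP [6] |
| Linear MWVG | yes | quasi-polynomial (Theorem 4.5) |
| Linear MWVG | no | not quasi-polynomial, unless NP has randomized quasi-polynomial algorithms (Theorem 5.1) |
| Linear game, oracle | yes | $\exp(n^{1/3+o(1)})$ queries (Theorems 6.1 and 6.2) |

We have not settled whether the running time in Theorem 4.5 can be made polynomial. Its only super-polynomial factor comes from listing and sampling over the $h=O(\log(mn/\varepsilon))$ players deleted in Theorem 3.2.

## References

[1] H. Aziz. Complexity of comparison of influence of players in simple games. arXiv:0809.0519, 2008.

[2] L. Babai, L. Fortnow, and C. Lund. Non-deterministic exponential time has two-prover interactive protocols. *Computational Complexity*, 1:3–40, 1991.

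[3] Y. Bachrach, E. Markakis, E. Resnick, A. D. Procaccia, J. S. Rosenschein, and A. Saberi. Approximating power indices: theoretical and empirical analysis. *Autonomous Agents and Multi-Agent Systems*, 20:105–122, 2010.

[4] L. Chen, B. Ma, Y. Mao, and G. Zhang. Approximately counting knapsack solutions in almost linear time. arXiv:2611.41067, 2026.

[5] M. Dyer. Approximate counting by dynamic programming. In *STOC*, pages 693–699, 2003.

[6] M. Dyer, A. Frieze, and M. Jerrum. On counting independent sets in sparse graphs. *SIAM J. Comput.*, 31:1527–1541, 2002.

[7] P. L. Ferrari and H. Spohn. Constrained Brownian motion: fluctuations away from circular and parabolic barriers. *Ann. Probab.*, 33:1302–1325, 2005.

[8] P. Gopalan, A. Klivans, and R. Meka. Polynomial-time approximation schemes for knapsack and related counting problems using branching programs. arXiv:1008.3187, 2010.

[9] N. Gozlan, C. Roberto, P.-M. Samson, and P. Tetali. Transport proofs of some discrete variants of the Prékopa–Leindler inequality. arXiv:1905.04038, 2019.

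[10] D. Halikias, B. Klartag, and B. A. Slomka. Discrete variants of Brunn–Minkowski type inequalities. arXiv:1911.04392, 2019.

[11] T. E. Harris. A lower bound for the critical probability in a certain percolation process. *Proc. Cambridge Philos. Soc.*, 56:13–20, 1960.

[12] M. Jerrum, L. Valiant, and V. Vazirani. Random generation of combinatorial structures from a uniform distribution. *Theoret. Comput. Sci.*, 43:169–188, 1986.

[13] R. Karp, M. Luby, and N. Madras. Monte-Carlo approximation algorithms for enumeration problems. *J. Algorithms*, 10:429–448, 1989.

[14] D. J. Kleitman. Families of non-disjoint subsets. *J. Combin. Theory*, 1:153–155, 1966.

[15] L. Lovász, J. Spencer, and K. Vesztergombi. Discrepancy of set-systems and matrices. *European J. Combin.*, 7:151–160, 1986.

[16] B. Morris and A. Sinclair. Random walks on truncated cubes and sampling 0-1 knapsack solutions. *SIAM J. Comput.*, 34:195–226, 2004.

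[17] A. Sinclair and M. Jerrum. Approximate counting, uniform generation and rapidly mixing Markov chains. *Inform. and Comput.*, 82:93–133, 1989.

[18] B. A. Slomka. A remark on discrete Brunn–Minkowski type inequalities via transportation of measure. arXiv:2008.00738, 2020.

[19] L. Valiant and V. Vazirani. NP is as easy as detecting unique solutions. *Theoret. Comput. Sci.*, 47:85–93, 1986.
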